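\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ud}{\underline{\delta}}
\newcommand{\ue}{\underline{\eta}}
\newcommand{\us}{\underline{\sigma}}

\title{On the Dominance of Suboptimal Policies in Welfare Inference: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main results of Ponomarev and Semenova on inference for the optimal welfare. The first says that evaluating a suboptimal policy can beat evaluating the optimal one, both in mean squared error and, to first order, in the resulting lower confidence band. We obtain the mean squared error comparison from a single binomial expectation, with no concentration inequality, for every sample size $N\ge 42$. The second result gives the exact order of the largest possible improvement under a margin condition. Its upper bound follows from one application of that condition, and its lower bound from a design with two covariate values.
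\end{abstract}

\noindent\texttt{Keywords:} policy learning, lower confidence band, margin condition, inverse binomial moments\\
\noindent\texttt{JEL Numbers:} C14, C21, C44

\section{Introduction}

An agency considering a targeted program may want evidence that the best assignment of the program would do enough good. A lower confidence band (LCB) for the optimal welfare supplies such evidence. No policy achieves more than the optimum, so an LCB for the welfare of any fixed policy will serve, and the analyst has a choice of which policy to evaluate.

\citet{PS}, henceforth PS, showed that the optimal policy can be the wrong choice even if it is known. In their Proposition 1, treating everyone gives a smaller mean squared error (MSE) and an LCB that is tighter by order $N^{-1/2}$. By their Proposition 2, a margin condition with exponent $\ud$ reduces the largest possible gain in the LCB to exactly the order $N^{-(1+\ud)/2}$. In this paper, we prove both propositions from first principles by simpler arguments.

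Our first contribution is a direct proof of the MSE ranking. PS approximate the two MSEs in four lemmas, using Chernoff bounds, a split into typical and atypical samples, two inverse binomial moments, and variance and covariance bounds for a remainder. We work instead with the weight $R=n/(K+1)$ that the estimators give to each of $K$ usable observations in a stratum of size $n$. The identity $(K+1)R=n$ reduces both an upper bound on one MSE and a lower bound on the other to expressions linear in $R$, so the only inverse moment needed is $\E[R]$. The argument covers all the design probabilities that PS allow, whereas their MSE calculation sets these to $1/2$. It also lowers the sample size cutoff from the roughly $6{,}000$ that they report to $42$.

Our second contribution is a shorter derivation of the rate under the margin condition. For the upper bound, PS import an inequality of \citet{Tsybakov} and then maximize over the share of misassigned individuals. We bound the gain by one expectation whose integrand can be positive only where the treatment effect is small, which removes both steps. For the lower bound, PS use a continuous covariate, a power-law treatment effect, and a rational approximation of the exponent. We reuse the two-stratum calculation from the first proposition and make one stratum rare.

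\medskip
\noindent\textbf{Related Literature}\,
The setting is that of statistical treatment choice \citep{Manski,KT}. Inference on the optimal welfare is studied by \citet{LvdL}, and the difficulties caused by non-differentiability by \citet{HP}. The closest work is PS, whose proofs are the only earlier ones that we know. The two propositions, the example in Section \ref{sec:first}, and the criterion for ranking LCBs are theirs. We also follow them in conditioning on covariates and treatments, in the arithmetic for Proposition \ref{prop:first}(2), and in bounding a difference of standard deviations by the misassigned share.

Several of our tools are familiar. \citet{LMS} write a regression estimator of a policy's value in terms of estimated weights and bound its MSE by conditioning on cell counts. The formula for $\E[1/(K+1)]$ is classical \citep{CS}, and \citet{HH} apply it to stratified weighting estimators. Splitting an excess risk at one level of the margin is a standard device; see \citet[equation (1.8)]{AT}. So is placing a small effect on a set of small probability, which underlies the regret lower bounds of \citet{AT}, \citet{KT}, and \citet{BOS}. We prove every fact that we use from these sources.

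Section \ref{sec:setup} fixes notation. Sections \ref{sec:first} and \ref{sec:margin} state the two results, and Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{app:proofs}.

\section{Setup}\label{sec:setup}

\subsection{Policy Learning Problem}

The data are $N$ independent copies of $(D,Y,X)$, with covariate $X\in\X$, binary treatment $D$, and outcome $Y=Y(D)$. Given $X$, the treatment is independent of the potential outcomes $(Y(0),Y(1))$. Let $m(d,x)$ and $\sigma^2(d,x)$ be the mean and variance of $Y(d)$ given $X=x$, and put
\[
\pi_d(x)=P(D=d\mid X=x),\qquad \tau(x)=m(1,x)-m(0,x).
\]
A policy is a measurable set $G\subseteq\X$ of covariate values to be treated. We write $g(x)=\mathbf 1\{x\in G\}$ and abbreviate $g(X)$ to $g$. The welfare $W_G=\E[m(g,X)]$ is maximized by $G^*=\{x:\tau(x)\ge0\}$. Departing from $G^*$ at $x$ costs $|\tau(x)|$, so
\begin{equation}\label{eq:regret}
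W_{G^*}-W_G=\E\big[|\tau(X)|\,\mathbf 1\{X\in G\triangle G^*\}\big].
\end{equation}

\subsection{Lower Confidence Bands and Their Ranking}

Let $\sigma_G^2$ be the variance of the doubly robust score
\[
m(g,X)+\frac{\mathbf 1\{D=g\}}{\pi_g(X)}\big(Y-m(g,X)\big).
\]
Given $X$, the second term has mean zero and variance $\sigma^2(g,X)/\pi_g(X)$. Hence
\begin{equation}\label{eq:var}
\sigma_G^2=\Var\big(m(g,X)\big)+\E\left[\frac{\sigma^2(g,X)}{\pi_g(X)}\right].
\end{equation}
Fix $\alpha\in(0,1/2)$, and let $z=z_{1-\alpha}>0$ be the standard normal $(1-\alpha)$-quantile. The usual LCB based on $G$ is a sample analog of $W_G-z\sigma_G/\sqrt N$. PS compare $G$ with $G^*$ through the \emph{LCB gap}
\begin{equation}\label{eq:gap}
\Delta_G=\frac{z}{\sqrt N}(\sigma_{G^*}-\sigma_G)-(W_{G^*}-W_G),
\end{equation}
positive values of which favor $G$.

\section{First-Order Dominance}\label{sec:first}

\subsection{The Data Generating Process}\label{sec:dgp}

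Take $\X=\{0,1\}$ and $p=P(X=1)$, with $p,\pi_1(0),\pi_1(1)\in(1/4,3/4)$. For $\epsilon\in(0,1/2)$, which may depend on $N$, the outcome distributions are arbitrary subject to
\begin{equation}\label{eq:dgp}
\begin{aligned}
m(1,0)=m(0,1)&=\tfrac12, &\qquad \sigma^2(1,0)=\sigma^2(1,1)&=1,\\
m(1,1)=m(0,0)&=\tfrac12-\epsilon, &\qquad \sigma^2(0,0)=\sigma^2(0,1)&=10.
\end{aligned}
\end{equation}
Here $G^*=\{0\}$ and $W_{G^*}=1/2$. The competing policy is $G=\X$, which treats everyone.

\subsection{Estimators}

Let $N_{dx}$ count the observations with $(D_i,X_i)=(d,x)$, and let $n_x=N_{0x}+N_{1x}$. The estimators of PS, and their errors relative to the optimal welfare, are
\begin{equation}\label{eq:est}
\widehat W_G=\sum_{x\in\{0,1\}}\frac{n_x}{N}\cdot
\frac{\sum_{i=1}^N Y_i\,\mathbf 1\{D_i=g(x),\,X_i=x\}}{N_{g(x)x}+1},
\qquad
\MSE(\widehat W_G)=\E\big[(\widehat W_G-W_{G^*})^2\big].
\end{equation}

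\subsection{First-Order Dominance}

The following is Proposition 1 of PS with explicit constants.

\begin{proposition}[First-Order Dominance]\label{prop:first}
Consider any distribution described in Section \ref{sec:dgp}.
\begin{enumerate}
\item Both $\MSE(\widehat W_\X)$ and $\MSE(\widehat W_{G^*})$ are finite. If $N\ge42$ and $\epsilon\le N^{-1/2}$, then
\[
\MSE(\widehat W_{G^*})-\MSE(\widehat W_\X)>\frac1{10N}.
\]
\item If $\epsilon\le zN^{-1/2}$, then $\Delta_\X>(z/32)\,N^{-1/2}$.
\end{enumerate}
\end{proposition}

The two policies differ only at $X=1$. There, treating everyone gives up $\epsilon$ in mean outcome but relies on the arm whose outcome variance is ten times smaller.

\begin{remark}[Ranges of $\epsilon$ and $\alpha$]
PS specify $\epsilon$ in their proofs, and the two ranges above contain the ones used there. Their statement lets $\alpha$ range over $(0,1)$, but part 2 requires $\alpha<1/2$. Indeed $\sigma_{G^*}>\sigma_\X$ in this example, so $z\le0$ would give $\Delta_\X<0$.
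\end{remark}

\section{Margin Condition and Higher-Order Dominance}\label{sec:margin}

The distribution of $X$ is now unrestricted. Fix $M>0$, $\us>0$, and $\kappa\in(0,1/2)$.

\begin{assumption}[Regularity]\label{as:reg}
Almost surely, $|Y|\le M/2$, $\kappa<\pi_1(X)<1-\kappa$, and $\sigma^2(d,X)\ge\us^2$ for $d=0,1$.
\end{assumption}

\begin{assumption}[Margin Condition]\label{as:margin}
With parameters $\delta>0$ and $\eta\in(0,M)$,
\[
P(|\tau(X)|<t)\le(t/\eta)^\delta\qquad\text{for all }t\in[0,\eta).
\]
\end{assumption}

Fix $0<\ud\le\overline\delta<\infty$ and a function $\eta(\cdot)$ on $[\ud,\overline\delta]$. Let $\mathbf P$ consist of the distributions that satisfy both assumptions with parameters $(\delta,\eta(\delta))$ for some $\delta\in[\ud,\overline\delta]$. As in PS, the margin is uniform, meaning that $\ue=\inf_\delta\eta(\delta)>0$. We also suppose that
\begin{equation}\label{eq:compat}
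\eta(\ud)^2+4\us^2\le M^2 .
\end{equation}
This says only that the assumptions are not contradictory at $\delta=\ud$; see Remark \ref{rm:compat}. The next statement is Proposition 2 of PS.

\begin{proposition}[Higher-Order Dominance]\label{prop:higher}
For every $N\ge1$,
\[
\underline C\,N^{-(1+\ud)/2}\;\le\;\sup_{P\in\mathbf P}\,\sup_{G\subseteq\X}\Delta_G\;\le\;\overline C\,N^{-(1+\ud)/2},
\]
where the constants $0<\underline C<\overline C<\infty$ are
\[
\underline C=\ue^{-\ud}\left(\frac{\min\{z,1\}\,\ue^2}{16M}\right)^{1+\ud},
\qquad
\overline C=\ue^{-\ud}\left(\frac{zM^2}{2\kappa\us}\right)^{1+\ud}.
\]
\end{proposition}

The rate is a product of two factors. Reassigning a group improves the LCB by at most order $N^{-1/2}$ per unit of its mass. The reassignment can pay only where $|\tau|$ is equally small, and that region has mass of order at most $N^{-\ud/2}$.

\begin{remark}[Condition \eqref{eq:compat}]\label{rm:compat}
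Assumption \ref{as:reg} gives $m(d,X)^2\le M^2/4-\us^2$, and therefore $\tau(X)^2\le M^2-4\us^2$. Assumption \ref{as:margin} gives $P(|\tau(X)|\ge t)>0$ for every $t<\eta$. So no distribution satisfies both unless $\eta^2+4\us^2\le M^2$. The condition is used only for the lower bound. If it holds only along a sequence of exponents decreasing to $\ud$, the same lower bound follows by applying the result at each exponent and taking the limit with $N$ fixed.
\end{remark}

\section{Conclusion}\label{sec:concl}

The MSE ranking of PS follows from one inverse moment of the binomial distribution. Their first-order LCB gap and their lower bound under the margin condition come from the same two-stratum formula, applied to a common stratum and to a rare one. The matching upper bound uses the margin condition at a single point.

\appendix

\section{Proofs for Sections \ref{sec:first}--\ref{sec:margin}}\label{app:proofs}

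\subsection{Auxiliary Statements}

\begin{lemma}[Binomial weights]\label{lem:binom}
Let $K\sim\mathrm{Binomial}(n,q)$ with $n\ge0$ and $q\in(0,1)$, and put $R=n/(K+1)$. Then
\[
\E[R]\le\frac1q,\qquad \E[KR^2]\ge\frac nq-\frac2{q^2}.
\]
\end{lemma}

\begin{proof}
The first bound follows from
\[
\E\left[\frac{(n+1)q}{K+1}\right]=\sum_{k=0}^n\binom{n+1}{k+1}q^{k+1}(1-q)^{n-k}\le1.
\]
For the second, expand $K(R-1/q)^2\ge0$ and use $KR=n-R$ to get $KR^2\ge2(n-R)/q-K/q^2$. Now take expectations, using $\E[R]\le 1/q$ and $\E[K]=nq$.
\end{proof}

We will use the following formula for both propositions. Suppose that $X\in\{0,1\}$, $P(X=1)=p$, and $\tau(1)=-\epsilon<0<\tau(0)$, so that $G^*=\{0\}$. Put $h=m(1,0)-m(0,1)$. The first term of \eqref{eq:var} is $p(1-p)h^2$ for $G^*$ and $p(1-p)(h+\epsilon)^2$ for $\X$. The second term differs only at $X=1$. Thus
\begin{equation}\label{eq:two}
W_{G^*}-W_\X=p\epsilon,\qquad
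\sigma_{G^*}^2-\sigma_\X^2=p\left[\frac{\sigma^2(0,1)}{\pi_0(1)}-\frac{\sigma^2(1,1)}{\pi_1(1)}-(1-p)\epsilon(2h+\epsilon)\right].
\end{equation}

\subsection{Proof of Proposition \ref{prop:first}}

Both MSEs are finite because $|\widehat W_G|\le\sum_i|Y_i|$. Put $R_{dx}=n_x/(N_{dx}+1)$. Given $n_x$, the count $N_{dx}$ is $\mathrm{Binomial}(n_x,\pi_d(x))$, so Lemma \ref{lem:binom} applies conditionally. Given $\mathcal F=\sigma(X_i,D_i:i\le N)$, the outcomes are independent, and \eqref{eq:est} yields
\begin{equation}\label{eq:cond}
\begin{aligned}
\E[N\widehat W_G\mid\mathcal F]&=\sum_x m(g(x),x)\,\big(n_x-R_{g(x)x}\big),\\
\Var(N\widehat W_G\mid\mathcal F)&=\sum_x\sigma^2(g(x),x)\,N_{g(x)x}R_{g(x)x}^2 .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 1 (Treating everyone).}
By \eqref{eq:dgp} and \eqref{eq:cond},
\[
B:=\frac N2-\E[N\widehat W_\X\mid\mathcal F]=\epsilon n_1+\big(\tfrac12-\epsilon\big)R_{11}+\tfrac12R_{10}.
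\]
Since $\frac12+(\frac12-\epsilon)^2+\frac14\le1$, the Cauchy--Schwarz inequality gives $B^2\le2\epsilon^2n_1^2+R_{11}^2+R_{10}^2$. Add the conditional variance $N_{11}R_{11}^2+N_{10}R_{10}^2$. As $(N_{1x}+1)R_{1x}=n_x$ and $\epsilon^2n_1\le1$, the result is
\[
N^2\,\E\big[(\widehat W_\X-\tfrac12)^2\mid\mathcal F\big]\le2n_1+n_1R_{11}+n_0R_{10}.
\]
Taking expectations with the first bound of Lemma \ref{lem:binom},
\begin{equation}\label{eq:upper}
N\cdot\MSE(\widehat W_\X)\le2p+\frac p{\pi_1(1)}+\frac{1-p}{\pi_1(0)}.
\end{equation}

\medskip\noindent\textbf{Step 2 (The optimal policy).}
An MSE is at least the expected conditional variance. Write $u=1/\pi_0(1)\in(4/3,4)$. By \eqref{eq:cond} and the second bound of Lemma \ref{lem:binom},
\begin{equation}\label{eq:lower}
N\cdot\MSE(\widehat W_{G^*})\ge\frac{\E[10N_{01}R_{01}^2+N_{10}R_{10}^2]}N
\ge10pu+\frac{1-p}{\pi_1(0)}-\frac{20u^2+2/\pi_1(0)^2}N .
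\end{equation}

\medskip\noindent\textbf{Step 3 (MSE ranking).}
Subtract \eqref{eq:upper} from \eqref{eq:lower}. Since $p$, $\pi_1(0)$, and $\pi_1(1)$ exceed $1/4$, and $N\ge42$,
\[
N\big[\MSE(\widehat W_{G^*})-\MSE(\widehat W_\X)\big]\ge\frac{10u-6}4-\frac{20u^2+32}{42}.
\]
The right side is concave in $u$, and equals $85/378$ at $u=4/3$ and $5/42$ at $u=4$. Both values exceed $1/10$, which proves part 1.

\medskip\noindent\textbf{Step 4 (LCB gap).}
For any $\epsilon\in(0,1/2)$, formula \eqref{eq:two} with $h=0$ gives
\[
\sigma_{G^*}^2-\sigma_\X^2>p\,\big(\tfrac{40}3-4-\tfrac14\big)>9p.
\]
By \eqref{eq:var}, $\sigma_{G^*}^2<40p+4(1-p)<31$ and $\sigma_\X^2<\epsilon^2+4<5$. As $\sqrt{31}+\sqrt5<8$, we get $\sigma_{G^*}-\sigma_\X>9p/8$. If $\epsilon\le z/\sqrt N$, then
\[
\Delta_\X>\frac{9pz}{8\sqrt N}-p\epsilon\ge\frac{pz}{8\sqrt N}>\frac z{32\sqrt N},
\]
which proves part 2. \qed

\subsection{Proof of Proposition \ref{prop:higher}}

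\subsubsection{Upper Bound}

Fix $P\in\mathbf P$ and a policy $G$, and let $A$ be the event $\{X\in G\triangle G^*\}$. Rewrite \eqref{eq:var} as
\[
\sigma_G^2=\E[v(g,X)]-W_G^2,\qquad v(d,x)=m(d,x)^2+\frac{\sigma^2(d,x)}{\pi_d(x)}.
\]
Assumption \ref{as:reg} gives $m(d,X)^2+\sigma^2(d,X)\le M^2/4$. Hence $0\le v(d,X)\le M^2/(4\kappa)$ and $|W_{G^*}+W_G|\le M$, while \eqref{eq:regret} gives $0\le W_{G^*}-W_G\le MP(A)$. The two policies agree outside $A$, so
\[
|\sigma_{G^*}^2-\sigma_G^2|\le\Big(\frac{M^2}{4\kappa}+M^2\Big)P(A)\le\frac{M^2}\kappa P(A).
\]
Also $\sigma_{G^*}+\sigma_G\ge2\us$ by \eqref{eq:var}. The first term of \eqref{eq:gap} is therefore at most $tP(A)$, where $t=zM^2/(2\kappa\us\sqrt N)$. By \eqref{eq:regret},
\[
\Delta_G\le\E\big[(t-|\tau(X)|)\mathbf 1_A\big]\le t\,P(|\tau(X)|<t)\le t\,(t/\ue)^{\ud}=\overline C N^{-(1+\ud)/2}.
\]
The last inequality is trivial if $t\ge\ue$. Otherwise it follows from Assumption \ref{as:margin}, because $\eta(\delta)\ge\ue$ and $\delta\ge\ud$. \qed

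\subsubsection{Lower Bound}

\noindent\textbf{Step 1 (The design).}
Write $\eta=\eta(\ud)$, and set
\[
\epsilon=\frac{\min\{z,1\}\,\eta^2}{16M\sqrt N}<\frac\eta{16},\qquad p=(\epsilon/\eta)^{\ud}.
\]
Let $X\in\{0,1\}$ with $P(X=1)=p$, and let $D$ be an independent fair coin. Given $X=1$, let $Y(1)=-\epsilon\pm\us$ with equal probabilities. In the other three cells, let the outcome take the values $\pm M/2$, with means
\[
m(0,1)=0,\qquad m(1,0)=\eta/2,\qquad m(0,0)=-\eta/2.
\]
Then $\tau(1)=-\epsilon$ and $\tau(0)=\eta$.

\medskip\noindent\textbf{Step 2 (Membership in $\mathbf P$).}
Each conditional variance is $\us^2$, $M^2/4$, or $(M^2-\eta^2)/4$, and so is at least $\us^2$ by \eqref{eq:compat}. The same condition gives
\[
\frac M2-\us=\frac{M^2/4-\us^2}{M/2+\us}\ge\frac{\eta^2}{4M}\ge\epsilon,
\]
so $|Y|\le M/2$. Finally, $P(|\tau(X)|<t)$ is zero for $t\le\epsilon$, and equals $p\le(t/\eta)^{\ud}$ for $\epsilon<t<\eta$.

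\medskip\noindent\textbf{Step 3 (LCB gap).}
By \eqref{eq:two} with $h=\eta/2$, and then \eqref{eq:compat},
\[
\sigma_{G^*}^2-\sigma_\X^2\ge p\Big[\frac{M^2}2-2\us^2-\epsilon(\eta+\epsilon)\Big]\ge p\Big[\frac{\eta^2}2-2\epsilon\eta\Big]\ge\frac{p\eta^2}4 .
\]
By \eqref{eq:var}, both variances are at most $M^2/4+M^2/2<M^2$. Hence $\sigma_{G^*}-\sigma_\X\ge p\eta^2/(8M)$, and
\[
\Delta_\X\ge p\Big(\frac{z\eta^2}{8M\sqrt N}-\epsilon\Big)\ge p\epsilon
=\eta^{2+\ud}\Big(\frac{\min\{z,1\}}{16M\sqrt N}\Big)^{1+\ud}.
\]
Since $\eta\ge\ue$, this is at least $\underline C N^{-(1+\ud)/2}$. \qed

\begin{remark}[Other significance levels]
At $\alpha=1/2$ every $\Delta_G$ is nonpositive, so no positive lower bound can hold. For $\alpha>1/2$, Proposition \ref{prop:higher} holds with $|z|$ in place of $z$ in the constants, and in the definitions of $t$ and $\epsilon$. The proof of the upper bound needs no other change. For the lower bound, given $X=1$, let $Y(0)=\pm\us$ with equal probabilities and let $Y(1)\in\{\pm M/2\}$ have mean $-\epsilon$. This distribution is still in $\mathbf P$, because $\epsilon<\eta/2$. Formula \eqref{eq:two} gives $\sigma_\X^2-\sigma_{G^*}^2\ge p(\eta^2/2-2\epsilon^2)\ge p\eta^2/4$, and Step 3 ends as before.
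\end{remark}

\end{document}
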